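\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\xs}{\mathcal{X}}
\newcommand{\nh}[1]{\|#1\|_{\hs}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Kernel herding can be almost as slow as Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel herding approximates a probability distribution by $t$ greedily chosen points. In infinite-dimensional feature spaces, its only general guarantee is the Monte Carlo rate $O(1/\sqrt t)$, and it has been open whether the faster rates seen in experiments can be guaranteed. We show that they cannot. For the Gaussian kernel in any fixed dimension, the worst-case error is $1/\sqrt t$ up to logarithmic factors. This holds even over smooth densities on a cube whose derivatives and reciprocals are polylogarithmic in $t$. Moreover, for a generic fixed target, no rate $t^{-1/2-c}$ holds. The proofs view herding as a subgradient method: the convergence guarantee of that method keeps the herding potential too flat to place points accurately.
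\end{abstract}

\section{Introduction}

Numerical integration, sample compression and particle methods all require a small set of points that represents a probability distribution. Quality is commonly measured by the largest integration error over the unit ball of a reproducing kernel Hilbert space (RKHS), called the maximum mean discrepancy. With $t$ independent samples, this error is of order $1/\sqrt t$.

Kernel herding \cite{welling,cws} is a standard deterministic alternative. It was introduced with an $O(1/t)$ guarantee, under the assumption that the mean embedding of the target is interior to the convex hull of the features. Bach, Lacoste-Julien and Obozinski \cite{blo} identified herding with a conditional gradient method and showed that this assumption fails for infinite-dimensional Mercer kernels on compact sets. They observed fast convergence nonetheless, and left its explanation open.

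The rate $O(1/t)$ has since been proved for a periodic Sobolev kernel on an interval with the uniform target \cite{wirth}. For the kernels most used in practice, such as the Gaussian kernel, the best guarantee has remained $O(1/\sqrt t)$; see \cite{pronzato,tsuji,thinning}. Lower bounds for conditional gradient methods that are based on sparsity or metric entropy \cite{jaggi,vijaykumar} cannot close this gap. They apply to every choice of $t$ points, whereas for the Gaussian kernel and a compactly supported target, kernel thinning finds $t$ equally weighted points with error $1/t$ up to logarithms \cite{thinning}. The classical zig-zagging bound \cite{canon} concerns line search on polytopes. We know of no earlier result that rules out the rate $O(1/t)$ for Gaussian kernel herding.

In this paper, we answer the question in the negative. We prove that
\begin{itemize}
\item[(a)] for the Gaussian kernel and every large $t$, some smooth positive density on a cube forces an error of $1/\sqrt t$ up to logarithms (Prop.~\ref{prop:gauss});
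\item[(b)] for the Gaussian and inverse multiquadric kernels, a generic fixed target admits no rate $t^{-1/2-c}$, and for Mat\'ern kernels the best possible exponent tends to $1/2$ as the smoothness grows (Prop.~\ref{prop:generic});
\item[(c)] a target with two atoms already excludes every rate $o(t^{-2/3})$ (Prop.~\ref{prop:two}).
\end{itemize}
All three statements hold for every way of breaking ties, and for all the usual open-loop step sizes.

To fix notation, let $\xs\subset\rb^d$ be closed, and let $k(x,y)=\kappa(x-y)$ be a continuous positive definite kernel with $\kappa(0)=1$. Let $\hs$ be its RKHS on $\rb^d$ and $\varphi(x)=k(\cdot,x)$. The target is a probability measure $P$ on $\xs$, with embedding $m=\int\varphi\,dP$. A \emph{herding sequence} is any solution of
\begin{equation}\label{eq:herding}
x_t\in\arg\max_{x\in\xs}\,w_{t-1}(x),\qquad w_t=w_{t-1}+\alpha_t\big(m-\varphi(x_t)\big),\qquad t\geqslant1 .
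\end{equation}
We call $w_t$ the \emph{potential}. Two standing assumptions are made:
\begin{itemize}
\item[--] \emph{Bounded initialization}: $\nh{w_0}\leqslant1$.
\item[--] \emph{Slowly varying weights}: $\alpha_1=1$ and $1\leqslant\alpha_{t+1}/\alpha_t\leqslant1+r/t$, for a fixed $r\geqslant0$.
\end{itemize}
With $A_t=\sum_{s\leqslant t}\alpha_s$, the output is $P_t=A_t^{-1}\sum_{s\leqslant t}\alpha_s\delta_{x_s}$. Its embedding is denoted by $m_t$, and its error is
\[
e_t=\nh{m-m_t}=\nh{w_t-w_0}/A_t .
\]

Herding is an instance of the duality of Bach \cite{bach}. Let $\mathcal M$ be the closed convex hull of $\varphi(\xs)$, and define
\[
f(w)=\sup_{x\in\xs}w(x)-\int w\,dP\ \geqslant\ 0 .
\]
Fenchel duality gives
\[
\min_{g\in\mathcal M}\ \tfrac12\nh{g-m}^2=-\min_{v\in\hs}\ \big\{f(v)+\tfrac12\nh{v}^2\big\}.
\]
When $w_0=0$, the sequence $m_t$ is the conditional gradient method on the left, with step $\rho_t=\alpha_t/A_t$. By \cite{bach} (and \cite{blo} for herding), the sequence $v_t=m-m_t=w_t/A_t$ is the subgradient method on the right, and the duality gap is $f(v_t)+\nh{v_t}^2$. This equivalence is normally used to obtain upper bounds. We use the classical subgradient bound on $f$ to obtain a \emph{lower} bound on the primal objective.

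\section{Examples}

\subsection{Algorithms}
The recursion in Eq.~\eqref{eq:herding} covers the following methods.
\begin{itemize}
\item[--] \emph{Kernel herding}: $\alpha_t=1$, with $w_0=0$ or $w_0=m$.
\item[--] \emph{Greedy minimization of the discrepancy}: adding the point that minimizes $e_t$ with equal weights is the case $\alpha_t=1$, $w_0=m$, because $k(x,x)$ is constant.
\item[--] \emph{Open-loop conditional gradient}: the step $\rho_t=(r+1)/(t+r)$ gives $\alpha_{t+1}/\alpha_t=1+r/t$. The usual step $2/(t+1)$ corresponds to $r=1$.
\end{itemize}
Maximizers exist when $\xs$ is compact. They also exist for the Gaussian kernel on $\rb^d$ with $w_0\in\{0,m\}$, since $w_t$ then vanishes at infinity and has a nonnegative integral.

\subsection{Kernels}
For an integer $n\geqslant1$, we say that the kernel has \emph{order $n$} if $\kappa(x)=\int e^{i\omega^\top x}\Lambda(\omega)\,d\omega$ for an even density $\Lambda$ such that
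\[
\int\|\omega\|^{4n}\Lambda(\omega)\,d\omega<\infty,\qquad \inf_\omega\ \Lambda(\omega)e^{\|\omega\|^2/2}>0 .
\]
Recall that $\nh{w}^2$ is proportional to $\int|\hat w|^2/\Lambda$. The first condition thus implies that the derivatives of $w\in\hs$ of order at most $2n$ are continuous and bounded by a constant times $\nh w$. The second implies that $\hs$ contains every polynomial times $e^{-\|x\|^2/2}$, so that $\hs$ is dense in $C_0(\rb^d)$.
\begin{itemize}
\item[--] The \emph{Gaussian kernel} $\kappa(x)=e^{-\|x\|^2/2}$ and the \emph{inverse multiquadric kernels} have every order.
\item[--] The \emph{Mat\'ern kernel} of smoothness $\sigma$ has order $n$ whenever $2n<\sigma$.
\end{itemize}

\section{Herding as subgradient descent}

The vector $\varphi(x_t)-m$ is a subgradient of $f$ at $w_{t-1}$. The first proposition records what the classical analysis of the subgradient method gives. For a horizon $T$, let $I$ be the set of integers in $(T/2,T]$. Our assumption on the weights implies that
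\begin{equation}\label{eq:weights}
e^{-r}\alpha_T\leqslant\alpha_s\leqslant\alpha_T\quad(s\in I),\qquad \tfrac12e^{-r}T\alpha_T\leqslant A_T\leqslant T\alpha_T .
\end{equation}

\begin{proposition}[Dual guarantees]\label{prop:dual}
Every herding sequence has the following properties.
\begin{itemize}
\item[(a)] $\nh{w_t}\leqslant3\alpha_t\sqrt t$ for $t\geqslant1$. In particular, $e_t\leqslant8e^r/\sqrt t$.
\item[(b)] $|I|^{-1}\sum_{s\in I}f(w_{s-1})\leqslant5e^r\alpha_T$.
\item[(c)] If $u=\lambda+q$ is nonnegative on $\xs$, with $\lambda\in\rb$ and $q\in\hs$, then
\[
|I|^{-1}\sum_{s\in I}u(x_s)\leqslant2e^r\Big(\int u\,dP+\nh q\,e_T\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
We have $\nh{w_t}^2=\nh{w_{t-1}}^2-2\alpha_tf(w_{t-1})+\alpha_t^2\nh{\varphi(x_t)-m}^2$, and the last norm is at most $2$. Summing gives
\[
\nh{w_t}^2+2\sum_{s=1}^t\alpha_sf(w_{s-1})\leqslant5t\alpha_t^2 .
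\]
Since $f\geqslant0$, (a) and (b) follow from Eq.~\eqref{eq:weights} and $|I|\geqslant T/2$. For (c), each $s\in I$ has weight at least $e^{-r}/T$ in $P_T$, and $\int u\,dP_T\leqslant\int u\,dP+\nh q\,e_T$.
\end{proof}

Part (b) says that the potential is typically within $O(\alpha_T)$ of its maximum, on average under $P$. The next proposition says that herding can return to almost the same place only if the potential is strongly curved there.

\begin{proposition}[Cost of a return]\label{prop:return}
Assume that the kernel has order $1$. If $s<s'$ and the points $x_s,x_{s'}$ are interior to $\xs$, then
\[
\Big\|\sum_{u=s}^{s'-1}\alpha_u\big(\nabla m(x_s)-\nabla\kappa(x_s-x_u)\big)\Big\|
\leqslant\|x_{s'}-x_s\|\max_{x\in[x_s,x_{s'}]}\|\nabla^2w_{s'-1}(x)\| .
\]
For $s'=s+1$, the left-hand side equals $\alpha_s\|\nabla m(x_s)\|$.
\end{proposition}

\begin{proof}
The sum equals $\nabla w_{s'-1}(x_s)-\nabla w_{s-1}(x_s)$. Optimality gives $\nabla w_{s-1}(x_s)=0=\nabla w_{s'-1}(x_{s'})$. The sum is therefore $\nabla w_{s'-1}(x_s)-\nabla w_{s'-1}(x_{s'})$, and the mean value inequality applies. The last claim follows from $\nabla\kappa(0)=0$.
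\end{proof}

\paragraph{Choice of targets}
We place the target near the nodes of a Gauss quadrature rule with $n$ nodes per coordinate. This is a form of the classical moment-matching argument, and it has two effects.

First, polynomials of degree below $2n$ cannot distinguish the rule from a measure spread over a cube. Prop.~\ref{prop:dual}(b) then makes the potential flat on that cube, unless its terms of degree $2n$ or more are large. Second, a nonnegative polynomial of degree $2n$ vanishes at the nodes, so a small error forces most points to lie very close to them.

By Prop.~\ref{prop:return}, the points can lie that close only if the terms of high degree are large. By Prop.~\ref{prop:dual}(a), they have no time to become large.

\section{Lower bound for the Gaussian kernel}

In this section, $\kappa(x)=e^{-\|x\|^2/2}$ and $\xs\supset Q=[-1,1]^d$.

\begin{proposition}[Worst-case rate for the Gaussian kernel]\label{prop:gauss}
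For all $T\geqslant T_0(d,r)$, there is a target $P$ supported on $Q$ such that every herding sequence satisfies
\[
e_T\geqslant\frac{1}{\sqrt T\,(\log T)^{2d+12}} .
\]
The target has a density $p\in C^\infty(Q)$ with $p\geqslant(\log T)^{-(2d+10)}$. Its partial derivatives of order $j\geqslant0$ are bounded by $C(j,d,r)(\log T)^{(d+7)(j+d)}$.
\end{proposition}

Together with Prop.~\ref{prop:dual}(a), this determines the worst-case error up to logarithms. It also excludes every bound $e_t\leqslant B\,t^{-1/2-c}$, $c>0$, in which $B$ is polynomial in $1/\min p$ and in a $C^j$ norm of $p$.

\paragraph{Construction}
Let $\Psi_j(\cos\theta)=\cos j\theta$ define the Chebyshev polynomials, and set
\[
\varepsilon_n=\Big(\frac{e}{8n}\Big)^n .
\]
Let $n$ be the smallest positive integer with $\varepsilon_n\leqslant T^{-1/2}$. Then $n\to\infty$ and $n=o(\log T)$. Since $\varepsilon_{n-1}/\varepsilon_n\leqslant8n$, we have
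\begin{equation}\label{eq:eps}
\frac1{8n\sqrt T}\leqslant\varepsilon_n\leqslant\frac1{\sqrt T}.
\end{equation}
Set $\beta=c_1n^{-2}$ and $\tau=c_2n^{-(d+5)}$, where the small constants $c_1$ and $c_2$ are chosen below, in that order.

Let $\xi$ be a random variable with a fixed even $C^\infty$ density supported in $[-1,1]$. For $i=1,\dots,n$, let $\theta_i=(2i-1)\pi/(2n)$, and let $\nu_i$ be the law of $\cos(\theta_i+\tau\xi/n)$. The measure $\nu=\frac1n\sum_i\nu_i$ is symmetric. Because $\xi$ is symmetric and $\sum_i\cos j\theta_i=0$ for $1\leqslant j<2n$, we have
\begin{equation}\label{eq:nu}
\int\Psi_j\,d\nu=0\quad(1\leqslant j<2n),\qquad |\Psi_n|\leqslant\tau\ \text{ on the support of }\nu .
\end{equation}
Choose an index $i_*$ with $a=\cos\theta_{i_*}\in[1/4,1/2]$, and let $a_*=(a,\dots,a)\in\rb^d$. The target is
\[
P=(1-\beta-\tau^2)\,\nu_{i_*}^{\otimes d}+\beta\,\nu^{\otimes d}+\tau^2\,\mathrm{Unif}(Q).
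\]

\begin{proof}[Proof of Prop.~\ref{prop:gauss}]
Below, $c$ and $C$ are positive constants that depend only on $d$ and $r$, and not on $c_1,c_2$. The horizon $T$ is large in terms of $d,r,c_1,c_2$. We use two lemmas proved at the end of this section.

\emph{Regularity of the density.} We have $p\geqslant2^{-d}\tau^2$. On the support of $\nu_i$, we have $1-x^2\geqslant c/n^2$. There, the $l$-th derivative of $(n/\tau)(\arccos x-\theta_i)$ is $O((n^2/\tau)^l)$ for $l\geqslant1$. The distribution function of $\nu_i$ is a fixed smooth function of this quantity, so the $j$-th derivative of its density is $O((n^2/\tau)^{j+1})$. Taking products and using $n=o(\log T)$ gives the stated bounds.

Now suppose that some herding sequence has $e_T<T^{-1/2}(\log T)^{-(2d+12)}$.

\emph{Most points are very close to $a_*$.} The function $u=1-\varphi(a_*)$ is nonnegative, and $\int u\,dP\leqslant\beta+\tau^2+d\tau^2\leqslant2\beta$. It is at least $1/(64n^2)$ whenever $\|x-a_*\|>1/(4n)$. By Prop.~\ref{prop:dual}(c), the fraction of $s\in I$ with $\|x_s-a_*\|>1/(4n)$ is at most $128e^rn^2(2\beta+e_T)$. We fix $c_1$ so that this is at most $1/20$ for large $T$.

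Next, consider the nonnegative function
\[
q(x)=e^{-\|x\|^2/2}\sum_{l=1}^d\Psi_n(x_l)^2 .
\]
By Eq.~\eqref{eq:nu}, $\int q\,dP\leqslant2d\tau^2$. By Lemma~\ref{lem:test} and Eq.~\eqref{eq:eps},
\[
\nh q\,e_T\leqslant Cn^{5/4}(\log T)^{-(2d+12)}\leqslant\tau^2 .
\]
Prop.~\ref{prop:dual}(c) and Markov's inequality give $q(x_s)\leqslant C\tau^2$ for all but a fraction $1/20$ of $s\in I$.

If $\|x-a_*\|\leqslant1/(4n)$, then each coordinate $x_l=\cos\theta$ lies in $[0,3/4]$. Hence $|x_l-a|\leqslant|\theta-\theta_{i_*}|\leqslant2|x_l-a|\leqslant1/(2n)$, and
\[
|\Psi_n(x_l)|=|\sin n(\theta-\theta_{i_*})|\geqslant\tfrac2\pi\,n|x_l-a| .
\]
Thus $q(x)\geqslant cn^2\|x-a_*\|^2$ on this ball. Using also Prop.~\ref{prop:dual}(b), we find that all but a fraction $3/20$ of the indices $s\in I$ satisfy
\begin{equation}\label{eq:good}
\|x_s-a_*\|\leqslant C\tau/n\qquad\text{and}\qquad f(w_{s-1})\leqslant C\alpha_T .
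\end{equation}
In particular, Eq.~\eqref{eq:good} holds for two consecutive indices, say $s$ and $s+1$.

\emph{The slope of $m$ at $x_s$ is small.} Since $P\geqslant\beta\nu^{\otimes d}$,
\[
\int\Big(\sup_\xs w_s-w_s\Big)d\nu^{\otimes d}\leqslant f(w_s)/\beta\leqslant C\alpha_T/\beta .
\]
Moreover, $\varepsilon_n\nh{w_s}\leqslant3\alpha_T$ by Prop.~\ref{prop:dual}(a) and Eq.~\eqref{eq:eps}. Lemma~\ref{lem:flat} then gives $\|\nabla^2w_s\|\leqslant Cn^{d+2}\alpha_T/\beta$ on the segment $[x_s,x_{s+1}]$. By Prop.~\ref{prop:return} and Eq.~\eqref{eq:weights},
\begin{equation}\label{eq:slope}
\|\nabla m(x_s)\|\leqslant C\,\frac\tau n\cdot\frac{n^{d+2}}\beta=C\,\frac{c_2}{c_1^2}\,\beta .
\end{equation}

\emph{The slope of $m$ at $x_s$ is not small.} We have
\[
-\partial_1m(x)=\int(x_1-y_1)e^{-\|x-y\|^2/2}\,dP(y).
\]
At the point $x_s$, the first and third components of $P$ contribute at most $C\tau$ in absolute value. For the second component, note that for scalars $z\in[0,1]$ and $y\in[-1,1]$,
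\[
\tfrac12\sum_\pm(z\pm y)e^{-(z\pm y)^2/2}=e^{-(z^2+y^2)/2}\big(z\cosh zy-y\sinh zy\big)\geqslant e^{-1}z(1-y^2),
\]
because $y\tanh zy\leqslant zy^2$. The measure $\nu$ is symmetric, and $\int y^2d\nu=1/2$ by Eq.~\eqref{eq:nu}. The first coordinate of $x_s$ is at least $1/8$, and each other coordinate contributes a factor of at least $e^{-2}$. Therefore
\[
-\partial_1m(x_s)\geqslant c\beta-C\tau\geqslant c\beta/2 .
\]
This contradicts Eq.~\eqref{eq:slope} once $c_2$ is small enough.
\end{proof}

It remains to prove the two lemmas. What matters is that the same quantity $\varepsilon_n$ appears in both, up to powers of $n$. We use the standard description of the Gaussian RKHS \cite{shs}. Its elements are the functions $w(x)=e^{-\|x\|^2/2}F(x)$ with $F(x)=\sum_{j\in\mathbb N^d}a_jx^j$ and $\nh w^2=\sum_jj!\,a_j^2<\infty$. By the Cauchy--Schwarz inequality, $|F(z)|\leqslant\nh w\,e^{\|z\|^2/2}$ for all $z\in\mathbb C^d$.

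\begin{lemma}\label{lem:test}
The function $q(x)=e^{-\|x\|^2/2}\sum_l\Psi_n(x_l)^2$ satisfies $\nh q\leqslant Cn^{1/4}/\varepsilon_n$.
\end{lemma}

\begin{proof}
For a polynomial $F$ in one variable, $\sum_jj!\,a_j^2=\frac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}$, where the integral is with respect to area. From $\Psi_n(z)=\frac12\sum_\pm(z\pm\sqrt{z^2-1})^n$, we get
\[
|\Psi_n(z)|^2\leqslant\big(|z|+\sqrt{|z|^2+1}\big)^{2n}\leqslant(4|z|^2+2)^n .
\]
Each of the $d$ terms of $q$ thus has squared norm at most
\[
\int_0^\infty(4v+2)^{2n}e^{-v}dv\leqslant e^{1/2}\,4^{2n}(2n)!\leqslant e^{3/2}\sqrt{2n}\,\Big(\frac{8n}e\Big)^{2n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\nu$ be a probability measure on $[-1,1]$ with $\int\Psi_j\,d\nu=0$ for $1\leqslant j<2n$. For all $w\in\hs$ and $x\in[-3/4,3/4]^d$,
\[
\|\nabla^2w(x)\|\leqslant Cn^{d+2}\Big[\int\Big(\sup_\xs w-w\Big)d\nu^{\otimes d}+\varepsilon_n\nh w\Big].
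\]
\end{lemma}

\begin{proof}
Let $G(z)=(\sup_\xs w)\,e^{\sum_lz_l^2/2}-F(z)$, so that $\sup_\xs w-w=e^{-\|x\|^2/2}G$ on $\rb^d$. The function $G$ is entire, nonnegative on $Q$, and satisfies $|G(z)|\leqslant2\nh w\,e^{\|z\|^2/2}$. Expand it as
\[
G(x)=\sum_{j\in\mathbb N^d}g_j\prod_l\Psi_{j_l}(x_l).
\]
The $g_j$ are the cosine coefficients of a nonnegative function, so $|g_j|\leqslant2^dg_0$.

Bernstein's estimate \cite[Thm.~8.1]{trefethen}, applied in each variable, states that for any $\varrho_1,\dots,\varrho_d>1$,
\[
|g_j|\leqslant2^d\prod_l\varrho_l^{-j_l}\cdot\max\Big\{|G(z)|:\ |z_l|\leqslant\tfrac12(\varrho_l+\varrho_l^{-1})\text{ for all }l\Big\}.
\]
Suppose that $j_i\geqslant2n$. Take $\varrho_i=\sqrt{8n}$, so that $|z_i|^2\leqslant2n+1$, and $\varrho_l=2$ for $l\neq i$. Then
\[
|g_j|\leqslant C\nh w\,e^n(8n)^{-j_i/2}\prod_{l\neq i}2^{-j_l}\leqslant C\varepsilon_n\nh w\,2^{-(j_i-2n)}\prod_{l\neq i}2^{-j_l}.
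\]
Let $\mathcal J=\{j:\max_lj_l\geqslant2n\}$ and $|j|=\sum_lj_l$. Summing the geometric series gives
\[
\sum_{j\in\mathcal J}|g_j|\leqslant C\varepsilon_n\nh w,\qquad\sum_{j\in\mathcal J}(1+|j|)^2|g_j|\leqslant Cn^2\varepsilon_n\nh w .
\]
Every term with $j\notin\mathcal J$ and $j\neq0$ integrates to zero under $\nu^{\otimes d}$. Hence
\[
g_0\leqslant\int G\,d\nu^{\otimes d}+C\varepsilon_n\nh w\leqslant e^{d/2}\int\Big(\sup_\xs w-w\Big)d\nu^{\otimes d}+C\varepsilon_n\nh w .
\]
On $[-3/4,3/4]$, we have $|\Psi_j|\leqslant1$, $|\Psi_j'|\leqslant Cj$ and $|\Psi_j''|\leqslant Cj^2$. There are $(2n)^d$ indices outside $\mathcal J$. So $G$ and its derivatives of order at most two are bounded on $[-3/4,3/4]^d$ by $Cn^{d+2}g_0+Cn^2\varepsilon_n\nh w$. The product rule concludes the proof.
\end{proof}

\section{Fixed targets and other kernels}

The target of Prop.~\ref{prop:gauss} depends on the horizon. We now show that a single target can be slow at infinitely many times. In this section, $\xs$ is nonempty and equal to the closure of its interior.

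The probability measures on $\xs$, with the weak topology, form a Polish space. A property is \emph{generic} if it holds on a countable intersection of dense open sets. By Baire's theorem, the targets with a generic property are dense.

\begin{proposition}[Generic targets are slow]\label{prop:generic}
Assume that the kernel has order $n$. For a generic target $P$, every herding sequence satisfies
\[
\limsup_{t\to\infty}\,t^\gamma e_t=\infty\qquad\text{for all }\ \gamma>\gamma_n:=\frac12+\frac1{4n+2}.
\]
If the kernel has every order, the same holds for all $\gamma>1/2$.
\end{proposition}

Consider a target $P^0=\sum_{i=1}^Np_i\delta_{b_i}$, with positive weights, distinct atoms in the interior of $\xs$, and embedding $m^0$. We call it \emph{non-resonant} if, for every $i$, the vector $\nabla m^0(b_i)=\sum_jp_j\nabla\kappa(b_i-b_j)$ is not a convex combination of the vectors $\nabla\kappa(b_i-b_j)$ with rational coefficients.

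Let $U$ be distributed according to the product $n$-point Gauss--Legendre rule on $[-1,1]^d$, normalized to have mass one. Its $n^d$ nodes are interior to the cube, and it integrates polynomials of degree at most $2n-1$ exactly against the uniform distribution. For small $h>0$, let $P^h$ be the mixture, with weights $p_i$, of the laws of $b_i+hU$. Denote its embedding by $m^h$.

\begin{proof}[Proof of Prop.~\ref{prop:generic}]
We first check that non-resonant targets are dense. Finitely supported targets with interior atoms are dense. The Hessian of $\kappa$ at $0$ is negative definite, so $\nabla\kappa\neq0$ in a punctured neighborhood of $0$. After splitting each atom into two nearby atoms, we may assume that for each $i$ some $\nabla\kappa(b_i-b_j)$ is nonzero. Since $\nabla\kappa(0)=0$, the affine map $(p_j)\mapsto\nabla m^0(b_i)$ is then nonconstant on the simplex. Only countably many of its values are excluded, so almost every choice of weights is non-resonant.

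For an integer $l\geqslant1$, let $\mathcal U_l$ be the set of targets for which every herding sequence has an index $s\geqslant l$ with $e_s\geqslant s^{-\gamma_n-1/l}$. Fix a non-resonant $P^0$. By Lemma~\ref{lem:cluster} below, for $T$ large and $h=T^{-1/(4n+2)}$, the set $\mathcal U_l$ contains $\{P:\nh{m-m^h}<1/T\}$. This set is weakly open because $k$ is bounded and continuous, and it contains $P^h$. As $T\to\infty$, $P^h$ tends to $P^0$.

The interior of $\mathcal U_l$ is therefore dense, and every target in $\bigcap_l\mathcal U_l$ has the stated property. For the last claim, we also intersect over $n$.
\end{proof}

The case $n=1$ gives a completely explicit counterexample to the rate $O(1/t)$. It applies, for instance, to the Gaussian and Mat\'ern-$5/2$ kernels.

\begin{proposition}[Two atoms]\label{prop:two}
Assume that the kernel has order $1$. Let $b_1,b_2$ be interior points of $\xs$ with $\nabla\kappa(b_1-b_2)\neq0$, and let $\lambda\in(0,1)$ be irrational. For $P=\lambda\delta_{b_1}+(1-\lambda)\delta_{b_2}$, every herding sequence satisfies $\limsup_tt^{2/3}e_t>0$.
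\end{proposition}

\begin{proof}
We have $\nabla m(b_1)=(1-\lambda)\nabla\kappa(b_1-b_2)$, which is not a rational multiple of $\nabla\kappa(b_1-b_2)$. The same argument applies at $b_2$, so $P$ is non-resonant. For $n=1$, we have $U=0$ and thus $P^h=P$. Lemma~\ref{lem:cluster} applies with $\gamma_1=2/3$.
\end{proof}

Both results rest on the following lemma.

\begin{lemma}\label{lem:cluster}
Assume that the kernel has order $n$ and that $P^0$ is non-resonant. There is $c>0$ such that the following holds for all large $T$, with $h=T^{-1/(4n+2)}$. If $\nh{m-m^h}<1/T$, then every herding sequence for $P$ has an index $s$ with
\[
c\,T^{2n/(2n+1)}\leqslant s\leqslant T\qquad\text{and}\qquad e_s\geqslant c\,s^{-\gamma_n}.
\]
\end{lemma}

\begin{proof}
Here, constants may depend on $\kappa,n,r,\xs$ and $P^0$. Let $R=h^{-2n}=T^{n/(2n+1)}$, so that $R/T=h^{2n+2}$. We claim that for some constant $\eta\in(0,1)$ and all large $T$,
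\begin{equation}\label{eq:large}
\max_{s\leqslant T}\nh{w_s}>\eta\,\alpha_TR .
\end{equation}
The claim implies the lemma. Indeed, an index $s$ attaining the maximum satisfies $s\geqslant\eta^2R^2/9$ by Prop.~\ref{prop:dual}(a). It also satisfies
\[
e_s\geqslant\frac{\eta\alpha_TR-1}{s\,\alpha_T}\geqslant\frac{\eta R}{2s}\geqslant\frac\eta2\,s^{-\gamma_n},
\]
since $R\geqslant s^{n/(2n+1)}$ and $\gamma_n=1-n/(2n+1)$.

Suppose that Eq.~\eqref{eq:large} fails. The constants $c,C$ below do not depend on $\eta$, and $T$ is large in terms of $\eta$. By Eq.~\eqref{eq:weights}, $e_T\leqslant C\eta h^{2n+2}$. Let $J=Nn^d$ be the number of atoms of $P^h$, and set $\zeta=1/(6J+6)$.

\emph{Most points are close to atoms.} Fix disjoint closed balls $B_i$ centered at the $b_i$. Take a continuous function $\chi$ with values in $[0,1]$, supported in $\bigcup_iB_i$ and equal to $1$ near each $b_i$. Choose $\psi\in\hs$ with $\|\psi-\chi\|_\infty\leqslant\zeta'$, where $\zeta'=e^{-r}\zeta/8$.

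The function $u=1+\zeta'-\psi$ is nonnegative, is at least $1$ outside $\bigcup_iB_i$, and satisfies $\int u\,dP\leqslant2\zeta'+\nh\psi/T$. By Prop.~\ref{prop:dual}(c), $x_s\in\bigcup_iB_i$ for all but a fraction $\zeta$ of $s\in I$.

Let $L$ be the monic Legendre polynomial of degree $n$, and define
\[
q(x)=e^{-\|x\|^2/2}\prod_{i=1}^Nq_i(x),\qquad q_i(x)=\sum_{l=1}^dh^{2n}L\Big(\frac{x_l-b_{i,l}}h\Big)^2 .
\]
The polynomials $q_i$ have fixed degree and bounded coefficients, so $\nh q\leqslant C$. The function $q$ is nonnegative and vanishes on the support of $P^h$. Hence $\int q\,dP\leqslant C/T\leqslant\eta h^{2n+2}$. By Prop.~\ref{prop:dual}(c), $q(x_s)\leqslant C\eta h^{2n+2}$ for all but a fraction $\zeta$ of $s\in I$.

On $B_i$, the factors $q_{i'}$ with $i'\neq i$ are bounded below by a positive constant for small $h$. Since the roots of $L$ are real and simple, $|L(v)|$ is at least a constant times the distance from $v\in\rb$ to the nearest root. Therefore
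\[
q(x)\geqslant c\,h^{2n-2}\operatorname{dist}(x,\operatorname{supp}P^h)^2\qquad\text{on }\textstyle\bigcup_iB_i .
\]
Using also Prop.~\ref{prop:dual}(b), we find that all but a fraction $3\zeta=1/(2J+2)$ of $s\in I$ satisfy
\begin{equation}\label{eq:good2}
\operatorname{dist}(x_s,\operatorname{supp}P^h)\leqslant C\sqrt\eta\,h^2\qquad\text{and}\qquad f(w_{s-1})\leqslant C\alpha_T .
\end{equation}
Cutting $I$ into blocks shows that Eq.~\eqref{eq:good2} holds for $J+1$ consecutive indices. Two of them, $s<s'$, are associated with the same atom of $P^h$, say in the cluster around $b_i$. For large $T$, both points are interior to the cube $b_i+h[-1,1]^d$, which is contained in $\xs$.

\emph{The potential is flat on this cube.} Let $w=w_{s'-1}$ and $G(v)=\sup_\xs w-w(b_i+hv)$, which is nonnegative on $[-1,1]^d$. Let $\Pi$ be its Taylor polynomial of degree $2n-1$ at $0$. Then
\[
\|G-\Pi\|_{C^2([-1,1]^d)}\leqslant Ch^{2n}\nh w\leqslant C\alpha_T .
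\]
Moreover,
\[
p_i\,\mathbb E\,G(U)\leqslant\int\Big(\sup_\xs w-w\Big)dP^h\leqslant f(w)+\nh w/T\leqslant C\alpha_T .
\]
The rule is exact for $\Pi$, so the uniform average of $\Pi$ on the cube is $\mathbb E\,\Pi(U)\leqslant C\alpha_T$. Since $\Pi\geqslant-C\alpha_T$ on the cube, we get $\|\Pi\|_{L^1([-1,1]^d)}\leqslant C\alpha_T$. All norms on polynomials of bounded degree are equivalent, so $\|G\|_{C^2([-1,1]^d)}\leqslant C\alpha_T$. In other words, $\|\nabla^2w\|\leqslant C\alpha_T/h^2$ on $b_i+h[-1,1]^d$.

\emph{Contradiction.} Since $\|x_s-x_{s'}\|\leqslant C\sqrt\eta\,h^2$, Prop.~\ref{prop:return} and Eq.~\eqref{eq:weights} give
\[
\Big\|\sum_{u=s}^{s'-1}\frac{\alpha_u}{\alpha_s}\big(\nabla m(x_s)-\nabla\kappa(x_s-x_u)\big)\Big\|\leqslant C\sqrt\eta .
\]
The sum has between $1$ and $J$ terms. As $T\to\infty$, the ratios $\alpha_u/\alpha_s$ tend to $1$ and $\nabla m$ tends uniformly to $\nabla m^0$. Each $x_u$ is within $O(h)$ of some center $b_{j(u)}$, with $j(s)=i$. The left-hand side is thus
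\[
\Big\|\sum_{u=s}^{s'-1}\big(\nabla m^0(b_i)-\nabla\kappa(b_i-b_{j(u)})\big)\Big\|+o(1).
\]
There are finitely many such sums with at most $J$ terms, and none vanishes because $P^0$ is non-resonant. Their norms are therefore bounded below by a positive constant that does not depend on $\eta$. Taking $\eta$ small gives a contradiction.
\end{proof}

\section{Discussion}

We close with some consequences of these bounds and the questions that they leave open.

\begin{itemize}
\item[--] \textbf{Separation from other methods}: The targets of Prop.~\ref{prop:gauss} are supported on a fixed cube, where the error $1/t$ is attainable up to logarithms with equal weights \cite{thinning}. To reach a given accuracy, herding may thus need nearly the square of the number of points that suffices.

\item[--] \textbf{Smoothness does not help in the worst case}: A smoother kernel makes the quadrature problem easier. Yet for the Mat\'ern kernel of smoothness $\sigma>2$, Prop.~\ref{prop:generic} limits the exponent of herding to $1/2+O(1/\sigma)$. We do not know the exact exponent for finite $\sigma$.

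\item[--] \textbf{A fixed smooth density}: The densities in Prop.~\ref{prop:gauss} depend on the horizon, and the fixed targets in Props.~\ref{prop:generic} and~\ref{prop:two} need not have densities. Our results do not determine the asymptotic rate for one fixed smooth positive density. They do show that any polynomial improvement on $1/\sqrt t$ for such densities must have a constant that is superpolynomial in their regularity parameters.

\item[--] \textbf{Line search and fully corrective steps}: The proofs use that consecutive weights are nearly equal. They do not cover the line-search and minimum-norm-point variants studied in \cite{blo}. The duality of \cite{bach} extends to those methods, and may be the right tool for finding their worst-case rates.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bach} F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM Journal on Optimization}, 25(1):115--129, 2015.

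\bibitem{blo} F.~Bach, S.~Lacoste-Julien, and G.~Obozinski. On the equivalence between herding and conditional gradient algorithms. In \emph{Proc. ICML}, 2012.

\bibitem{canon} M.~D. Canon and C.~D. Cullum. A tight upper bound on the rate of convergence of Frank--Wolfe algorithm. \emph{SIAM Journal on Control}, 6(4):509--516, 1968.

\bibitem{cws} Y.~Chen, M.~Welling, and A.~Smola. Super-samples from kernel herding. In \emph{Proc. UAI}, 2010.

\bibitem{thinning} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem{jaggi} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{Proc. ICML}, 2013.

\bibitem{pronzato} L.~Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. \emph{Statistics and Computing}, 33, 2023.

\bibitem{shs} I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52(10):4635--4643, 2006.

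\bibitem{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem{tsuji} K.~Tsuji and K.~Tanaka. Sparse solutions of the kernel herding algorithm by improved gradient approximation. arXiv:2105.07900, 2021.

\bibitem{vijaykumar} S.~Vijaykumar. Frank Wolfe meets metric entropy. arXiv:2205.08634, 2022.

\bibitem{welling} M.~Welling. Herding dynamical weights to learn. In \emph{Proc. ICML}, 2009.

\bibitem{wirth} E.~Wirth, T.~Kerdreux, and S.~Pokutta. Acceleration of Frank--Wolfe algorithms with open-loop step-sizes. In \emph{Proc. AISTATS}, 2023.

\end{thebibliography}

\end{document}
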